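## Note

Claude

*Autonomous unpublished manuscript*

### On the Feasible Sets of Preinvex Programs

We ask which nonempty compact sets in $R^n$ can be defined by finitely many differentiable constraints that are preinvex on $R^n$ with respect to a common, possibly discontinuous, kernel. In the plane they are exactly the connected sets with connected complement, and a single $C^\infty$ constraint whose kernel satisfies Condition C of Mohan and Neogy always suffices. For every $n\ge3$ there is a smoothly embedded closed ball that cannot be defined in this way.

## 1. INTRODUCTION

Invex functions go back to Hanson [7]. Their name, due to Craven [4], records that the class is preserved by smooth changes of coordinates. A derivative-free version was studied in [1, 12].

**DEFINITION 1.1.** Let $\eta:R^n\times R^n\to R^n$ be any map, called a kernel. A differentiable $f:R^n\to R$ is *invex* with respect to $\eta$ if $f(x)-f(y)\ge\langle\nabla f(y),\eta(x,y)\rangle$ for all $x,y$.

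**DEFINITION 1.2.** A function $f:R^n\to R$ is *preinvex* with respect to $\eta$ if
$$f(y+\lambda\eta(x,y))\le\lambda f(x)+(1-\lambda)f(y)$$
for all $x,y$ and $0\le\lambda\le1$. A set is *invex* if, along with $x$ and $y$, it contains all these points $y+\lambda\eta(x,y)$.

Mohan and Neogy [8] linked the two notions by the following hypothesis.

**Condition C.** For all $x,y\in R^n$ and $0\le\lambda\le1$, the point $w=y+\lambda\eta(x,y)$ satisfies
$$\eta(y,w)=-\lambda\eta(x,y),\qquad \eta(x,w)=(1-\lambda)\eta(x,y).$$

**THEOREM 1.1** [8]. *If $g:R^n\to R$ is differentiable and invex with respect to a kernel satisfying Condition C, then $g$ is preinvex and $\{x\mid g(x)\le0\}$ is invex with respect to that kernel.*

Every set is invex for $\eta=0$, and [8] raises the problem of singling out the invex sets that are of use in optimization. Theorem 1.1 suggests a precise question: which compact sets does it actually produce?

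The closest results known to us are the following. An invex function may have exactly two minimizers (see [3, Sect. 1.3]). Thoma, Shen, and He [11] show that a $C^1$ invex function which increases at infinity has connected sublevel sets; for the set of minimizers compare Pucci and Serrin [10]. Boumal, Criscitiello, and Rebjock [3] determine the sets of minimizers for another class of invex functions, the smooth globally Polyak–Łojasiewicz functions on $R^n$. Their answer is invariant under diffeomorphisms, and the only compact sets it admits are points.

In this note we answer the question completely in the plane. Every continuum that does not separate the plane occurs, however irregular, and no other nonempty compact set does (Theorem 3.1). Before that we show that for $n\ge3$ the answer is not invariant under diffeomorphisms, with or without Condition C (Theorem 2.1). As in [8], kernels need not be continuous. Differentiability is meant in the sense of Fréchet.

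## 2. FEASIBLE SETS

**DEFINITION 2.1.** A nonempty compact set $K\subseteq R^n$ is *feasible* if $K=\{x\mid g_i(x)\le0,\ 1\le i\le m\}$ for some differentiable $g_i:R^n\to R$ that are preinvex with respect to one kernel $\eta$.

*Remark 2.1.* This includes every nonempty compact solution set of a program with such constraints and such an objective. One adds the constraint that the objective is at most its optimal value.

**PROPOSITION 2.1.** *A feasible set $K$ is the zero set of a differentiable $f\ge0$ such that for each $y$ there is $z\in K$ with*
$$f(y+\lambda(z-y))\le(1-\lambda)f(y),\qquad 0\le\lambda\le1.\tag{2.1}$$
*This function has no stationary point outside $K$, and $f(y)\to\infty$ as $|y|\to\infty$.*

*Proof.* The function $f=\sum\max(g_i,0)^2$ is differentiable and preinvex. Take $z=y+\eta(x,y)$ with $x\in K$. Then (2.1) holds, and it gives $z\in K$ and $\langle\nabla f(y),z-y\rangle\le-f(y)$.

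Let $c>0$ be the minimum of $f$ over the points at distance $1$ from $K$. If $\operatorname{dist}(y,K)>1$, then $[y,z]$ contains such a point, and (2.1) yields $f(y)\ge c\operatorname{dist}(y,K)/(1+\operatorname{diam}K)$. ∎

We say that $y$ *sees* $w\in K$ if $[y,w]$ misses the interior of $K$. The next result is a mountain pass principle for the points seen.

**PROPOSITION 2.2.** *Let $K$ be feasible and let $s:K\to R$ be continuous. Suppose that*
$$|s(w)-s(w')|\notin[\tfrac14,\tfrac34]\tag{2.2}$$
*whenever $w,w'\in K$ are seen from a common point. Then $|s(w)-s(w')|<\frac14$ whenever $w'\in K$ sees $w\in K$.*

*Proof.* Call two points of $K$ *near* if their values of $s$ differ by less than $\frac14$, and *far* if they differ by more than $\frac34$. Take $f$ as in Proposition 2.1.

For $y\notin\operatorname{int}K$, let $\Sigma(y)$ consist of the points $w\in K$ that are seen from $y$ and lie on $[y,z]$ for some $z\in K$ satisfying (2.1). The first point of $K$ on such a segment qualifies. So $\Sigma(y)\ne\emptyset$, and $y\in\Sigma(y)$ if $y\in\partial K$. Since $K$ is compact, $\Sigma$ has a closed graph. Call $y$ *bad* if $\Sigma(y)$ contains a far pair. By (2.2) the bad points form a closed set. We claim:

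(∗) If $y$ sees $w$, and $I$ is a subinterval of $[y,w]$ containing $w$ and no bad point, then all points of $\Sigma(y')$, $y'\in I$, are near $w$.

Indeed, every $y'\in I$ sees $w$, so each point of $\Sigma(y')$ is near $w$ or far from $w$. The $y'$ for which the first case occurs and those for which the second occurs form two relatively closed sets covering $I$. A point in both would be bad. Since $w$ is in the first set, (∗) follows.

By (∗) with $y=y'=w'$, it suffices to show that there are no bad points. Suppose there are. Choose one, $y_0$, at which $f$ is least, and a far pair $w,w'\in\Sigma(y_0)$.

If $y_0\in K$, then (2.1) puts the path $[w,y_0]\cup[y_0,w']$ in $K$. All its points are seen from $y_0$, and the continuity of $s$ contradicts (2.2).

Hence $f(y_0)>0$, and $f$ has negative derivative at $y_0$ in the directions $v=w-y_0$ and $v'=w'-y_0$. For small $\varepsilon>0$ we therefore have $0<f<f(y_0)$ on $J=[y_0+\varepsilon v,y_0+\varepsilon v']$. Thus $J$ contains no bad point. By (2.1), neither do $(y_0,w]$ and $(y_0,w']$.

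If $\varepsilon$ is small and $y\in J$, every value of $s$ on $\Sigma(y)$ is within $\frac1{16}$ of a value on $\Sigma(y_0)$. So it differs from $s(w)$ either by less than $\frac5{16}$ or by more than $\frac{11}{16}$. Both cases cannot occur at the same $y$, as $y$ would be bad. They therefore divide $J$ into two disjoint closed sets. By (∗), the first contains $y_0+\varepsilon v$ and the second contains $y_0+\varepsilon v'$. This contradicts the connectedness of $J$. ∎

**COROLLARY 2.1.** *A feasible set is connected, and its complement has no bounded component.*

*Proof.* If $K$ were the union of two disjoint nonempty compact sets, we could put $s=0$ on one and $s=1$ on the other. A closest pair of points, one from each set, would contradict Proposition 2.2. On a bounded component of the complement, $f$ would attain a positive maximum and so have a stationary point. ∎

For $C^1$ constraints the connectedness also follows from [11, Theorem 2] and Proposition 2.1. However, Proposition 2.2 excludes even some balls. The construction below adapts Bing's house with two rooms [2].

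**THEOREM 2.1.** *Let $n\ge3$. There are a bounded open set $O\subseteq R^n$ and a compact set $K_0\subseteq O$ such that no compact $K\subseteq O$ with $K_0\subseteq\operatorname{int}K$ is feasible. One such $K$ is the image of a closed Euclidean ball under a $C^\infty$ diffeomorphism of $R^n$.*

*Proof.* Consider the cubes $(i,j,t)+[0,1]^n$, where $i,t$ are integers with $|i|\le3$ and $-1\le t\le2$, and $j\in\{-1,0,1\}^{n-2}$. Their union is a box $P$. Define a function $s$ on each cube separately:

- $s=x_n-1$ on the cube $Q_1$ with index $(-1,0,1)$;
- $s=x_n+1$ on the cube $Q_2$ with index $(1,0,0)$;
- $s=0$ on the other cubes with $t=0$, $|i|\le2$;
- $s=2$ on the other cubes with $t=1$, $|i|\le2$;
- $s=1$ on all remaining cubes.

Join two cubes if they share a facet on which their functions agree. The cubes with a given constant value form a connected graph; for the values $0$ and $2$ this uses $n\ge3$. The cube $Q_1$ joins the values $0$ and $1$, and $Q_2$ joins $1$ and $2$. So the whole graph is connected. Choose a spanning tree, and let $O'$ be the union of all the open cubes and of the open facets corresponding to edges of the tree. Then $O'$ is open and $s$ is continuous on it.

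Neither $Q_1$ nor $Q_2$ meets $\partial P$. In its own layer, $Q_1$ is surrounded by cubes with $s=2$, and $Q_2$ is surrounded by cubes with $s=0$. Hence:

(a) At any point of $P$, two distinct limit values of $s|_{O'}$ differ by at least $1$. On $\partial P$ all limit values are integers.

Let $\Phi$ be an inversion whose centre lies outside $P$ and has no integer coordinate. Put $O=\Phi(O')$ and $E=R^n\setminus\Phi(\operatorname{int}P)$, and transfer $s$ to $O$. The set $E$ is closed, and $R^n\setminus(O\cup E)$ lies in finitely many spheres. Hence:

(b) A ray or nondegenerate segment that misses $O$ lies in $E$.

We claim that, for some compact $K_0\subseteq O$, (2.2) holds whenever $w,w'\in O$ are the ends of a path $[w,y]\cup[y,w']$ missing $K_0$. Otherwise there are paths $[w_k,y_k]\cup[y_k,w_k']$ which violate (2.2) and eventually miss each compact subset of $O$. We may assume that $w_k\to w$, $w'_k\to w'$, and that $s(w_k)$ and $s(w_k')$ converge. If $w=w'$, this contradicts (a). If $w\ne w'$, a subsequence of the paths converges either to a path from $w$ to $w'$ made of one or two nondegenerate segments, or to two rays from $w$ and $w'$. The limit misses $O$, so $w,w'\in E$ by (b). Both limit values are then integers, again a contradiction.

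Next take a facet between a cube with $s=0$ and a cube with $s=1$. Choose a short segment that crosses the image of this facet normally at one point and otherwise lies in the images of the two open cubes. Add its ends to $K_0$.

Now let $K\subseteq O$ be compact with $K_0\subseteq\operatorname{int}K$. Then $s|_K$ satisfies the hypothesis of Proposition 2.2. On the chosen segment, the points of $K$ closest to the crossing point on either side see each other, and $s$ takes the values $0$ and $1$ there. So $K$ is not feasible.

It remains to find the ball. Let $C\subseteq O'$ be compact, let $Q$ be a leaf of the tree, and let $Q'$ be its neighbour. Let $e$ be the unit vector from the centre of $Q$ to that of $Q'$. For a suitable smooth $\chi\ge0$ with compact support in $\operatorname{int}(Q\cup Q')$, the flow of $\chi e$ carries $C\cap(Q\cup\operatorname{int}Q')$ into $\operatorname{int}Q'$ and fixes the rest of $C$. Delete $Q$ from the tree and repeat until one cube is left, and then contract inside that cube. We obtain a compactly supported diffeomorphism of $O'$ that takes $C$ into the interior of a closed Euclidean ball $B\subseteq O'$.

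Apply this to $C=\Phi^{-1}(K_0)$, conjugate by $\Phi$, and extend by the identity to a diffeomorphism $h$ of $R^n$. Since $\Phi(B)$ is a Euclidean ball, $K=h^{-1}(\Phi(B))$ is as required. ∎

*Remark 2.2.* This ball is $\{g\le0\}$ with $g=|\Psi|^2-1$ for a diffeomorphism $\Psi$ of $R^n$. Thus it is defined by a smooth, coercive, invex constraint, but by no finite system of differentiable preinvex constraints with a common kernel.

## 3. FEASIBLE SETS IN THE PLANE

We first give a way of building kernels that satisfy Condition C. The map $T$ below, extended by the identity on $K$, is what is known as a sunny retraction. We do not ask it to be continuous.

**PROPOSITION 3.1.** *Let $f\ge0$ be continuous on $R^n$ with zero set $K$, and put $\Omega=R^n\setminus K$. Let $T:\Omega\to K$. Suppose that, for every $y\in\Omega$, the segment $(Ty,y]$ lies in $\Omega$, $T$ is constant on it, and $f$ is convex on $[Ty,y]$. Then $f$ is preinvex with respect to a kernel satisfying Condition C. If $f$ is differentiable, it is also invex with respect to that kernel.*

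*Proof.* The *needle* of $y\in\Omega$ is the union of the segments $(Ty',y']$ containing $y$. It is an interval issuing from its *foot* $Ty$. The needles partition $\Omega$, and along each of them $f$ is convex and increases strictly from $0$. Call two points *linked* if they are equal or both belong to the union of one needle and its foot. Put $\eta(x,y)=z-y$, where

1. $z=x$ if $x$ and $y$ are linked;
2. $z=y$ if they are not linked and $f(y)\le f(x)$;
3. $z$ is the point of $[Ty,y]$ with $f(z)=f(x)$ otherwise.

In all cases $f$ is convex on $[y,z]$ and $f(z)\le f(x)$. This gives preinvexity, and invexity when $f$ is differentiable.

Let $w\in[y,z]$. Since $w$ and $y$ are linked, $\eta(y,w)=y-w$. This is the first identity of Condition C. The second says that $\eta(x,w)=z-w$, which is clear in cases 1 and 2. In case 3, either $w$ lies on the needle of $y$, or $w=Ty$ and $x$ is a different point of $K$. Either way $w$ is not linked to $x$, and the rule again selects $z$. ∎

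**EXAMPLE 3.1.** Let $K$ be any nonempty closed set, let $f=\operatorname{dist}(\cdot,K)$, and let $Ty$ be any nearest point of $K$ to $y$. Proposition 3.1 applies. So without differentiability there is no restriction on $K$. The same happens for Polyak–Łojasiewicz functions [6].

Nearest points will not serve for a differentiable $f$, because across a narrow inlet of $K$ their needles run into each other from opposite directions. The proof below arranges that all needles arriving at a point come from one open half-plane.

**THEOREM 3.1.** *For a nonempty compact set $K\subseteq R^2$ the following are equivalent.*

(i) *$K$ is feasible.*

(ii) *$K$ and $R^2\setminus K$ are connected.*

(iii) *$K$ is the zero set of a $C^\infty$ function $f:R^2\to[0,\infty)$ that is invex with respect to a kernel satisfying Condition C.*

*Proof.* Theorem 1.1 gives (iii)⇒(i), and Corollary 2.1 gives (i)⇒(ii). Assume (ii) and put $\Omega=R^2\setminus K$.

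Fix a smooth convex $\psi:R\to[0,\infty)$ with zero set $(-\infty,0]$. Statement (iii) is affinely invariant. If $K$ lies on a line, we may assume $K=[\alpha,\beta]\times\{0\}$ and take $f=\psi(\alpha-x_1)+\psi(x_1-\beta)+x_2^2$ and $\eta(x,y)=x-y$. Suppose from now on that $K$ lies on no line.

*Step 1: Wedges and moves.* For $a\in K$, let $V(a)$ be the interior of $\{y\ne a\mid(a,y]\subseteq\Omega\}$. We use two elementary facts.

- If a convex set contains $a$ and its interior misses $K$, then its interior lies in $V(a)$.
- If $(a,p]\subseteq\Omega$ meets $V(a)$, then $(a,p]\subseteq V(a)$. Indeed, a nearby segment from $a$ passes through $V(a)$ and afterwards stays close to a compact part of $(a,p]$.

Let $a,c\in K$ and $p\in V(a)\cap V(c)$ be noncollinear. We call $p$ the *apex* of $(a,p,c)$, the open segments $(a,p)$ and $(c,p)$ its *sides*, and their union with $p$ its *front*. The front is a crosscut of the simply connected domain $\Omega\cup\{\infty\}$. It therefore divides that domain into exactly two components, one on each side [9, Proposition 2.12]. If the component on the side of the angle $apc<\pi$ is bounded, we call $(a,p,c)$ a *wedge* and that component its *pocket*.

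At each stage of the construction we have finitely many wedges with disjoint pockets. The rest of $\Omega$ is denoted by $X$. We also have finitely many *cells*. A cell is a closed convex set meeting $K$ in one point, its *tip*, and $X$ is the union of the cells with their tips removed.

To begin, take a triangle of greatest area with vertices $z_1,z_2,z_3\in K$. After an affine map these are the cube roots of unity, and maximality gives $\langle z_i,y\rangle\le1$ on $K$. Put $p_i=-3z_i$. For $\{i,j,k\}=\{1,2,3\}$, let $G_i$ be the intersection of the closed convex angles $p_j0p_k$ and $p_jz_ip_k$. On $G_i\setminus\{z_i\}$ we have $\langle z_i,y\rangle>1$, so $G_i$ is a cell with tip $z_i$.

These three cells cover exactly the complement of the open hexagon $H=z_1p_3z_2p_1z_3p_2$. The exterior of $H$ lies on the outer side of each of the three triples $(z_i,p_k,z_j)$. So these are wedges, and their pockets are distinct components of $\Omega\cap H$. Every component of $\Omega\cap H$ borders on a front, since $\Omega$ is connected, and so is one of the pockets.

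We allow two moves on a wedge $(a,p,c)$ with pocket $S$.

*Splitting.* Choose $b\in K$ in the open angle $apc$ with $p\in V(b)$. Replace the wedge by $(a,p,b)$ and $(b,p,c)$, and add the cell $[p,b]$.

The segment $(p,b)$ lies in $S$. Remove it and the old front from $\Omega\cup\{\infty\}$. Each remaining component contains one of the three small sectors at $p$, and any two of these sectors are separated by one of the three fronts. So the new triples are wedges, and their pockets partition $S\setminus(p,b)$.

*Advancing.* Choose $p'$ interior to the triangle $apc$ with $[p,p']\subseteq V(a)\cap V(c)$. Replace the wedge by $(a,p',c)$, and add the triangles $app'$ and $cpp'$ as *twin* cells.

Let $D$ be the union of the twins. Apart from the old front and the tips, $D$ lies in $S$. The old outer component, the old front, and $\operatorname{int}D$ together form a connected open set whose boundary in $\Omega$ is the new front. So $(a,p',c)$ is a wedge with pocket $S\setminus D$.

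*Step 2: Exhausting $\Omega$.* We combine the moves into two operations.

*Narrowing.* A wedge of angle greater than $2\pi/3$ can be split into two of angle less than $2\pi/3$. Take a lens (an intersection of two discs) with a corner of angle $\pi/3$ at $p$, symmetric about the bisecting ray. This ray meets $K$ because the pocket is bounded. Dilate a small such lens about $p$ until it first meets $K$, at $b$ say. Then $(p,b)$ is interior to the lens, so $p\in V(b)$, and we split at $b$.

*Sliding to a point $q\in(p,c)$.* Move a point $a^*$ from $p$ towards $a$ until the closed triangle $\Delta=pqa^*$ first meets $K$. Then $a^*\neq p$ and $K\cap\Delta\subseteq(q,a^*]$.

- If $a^*=a$, put $b=a$ and advance to a point of $\operatorname{int}\Delta$ close to $q$.
- Otherwise choose $b\in K\cap(q,a^*)$ and split at $b$. Advance $(b,p,c)$ to an interior point of the triangle $pqb$ close to $q$. Advance $(a,p,b)$ to an interior point of the triangle $pa^*b$ close to $a^*$.

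These moves are allowed because $\operatorname{int}\Delta\cup\{p\}\subseteq V(b)$, $[p,q]\subseteq V(c)$, and, in the second case, $[p,a^*]\subseteq V(a)$. We obtain a first wedge with apex as close to $q$ as we wish, and front close to $[b,q]\cup[q,c]$. We may also obtain a second wedge, with sides as close as we wish to $[a,a^*]$ and $[a^*,b]$.

Let $B$ be a closed disc of radius $r$ whose centre $o$ satisfies $\operatorname{dist}(o,K)\ge12r$. We claim that finitely many moves replace any wedge by wedges whose fronts miss $B$.

Suppose first that $|p-o|\le2r$. After narrowing we may assume that the angle is at most $2\pi/3$. Slide to the point $q$ with $|q-p|=8r$. Since $|b-p|\ge10r$ and $b\in(q,a^*]$, also $|a^*-p|\ge10r$. If $e$ is the unit vector along the bisector, then $\langle y-p,e\rangle\ge4r$ on $[a,a^*]\cup[a^*,q]\cup[q,c]$. All points of $B$ are within $3r$ of $p$, so the new fronts can be made to miss $B$.

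In general we use induction on the number of closed sides that meet $B$. If there is one and $|p-o|>2r$, we may name it $[p,c]$ and slide to a point $q\in B$ on it. The first new wedge falls under the case just treated. The segment $[a^*,b]$ misses $B$, because $B$ is convex and contains $q$ but not $b$. Also $[a,a^*]$ misses $B$ if $[a,p]$ does. So the second wedge can be made to have fewer closed sides meeting $B$. This proves the claim.

Choose countably many such discs whose interiors cover $\Omega$, and list each infinitely often. For each entry in turn, apply the claim to all current wedges. If a disc ever meets $X$, then at its next turn it meets $X$ and misses all fronts. It is then contained in $X$, and no later cell meets it. Hence the union of the sets $X$ is open and closed in $\Omega$, and so equals $\Omega$. The cells form a locally finite cover of $\Omega$, and the apexes have no accumulation point in $\Omega$.

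*Step 3: The map $T$ and a piecewise affine function.* On the initial set $X$ put $Ty=z_i$, where $i$ is least with $y\in G_i$. At a splitting put $T=b$ on $(p,b)$. At an advance put $T=a$ on the triangle $app'$ minus $[a,p]$, and $T=c$ on the other new points. In every case $(Ty,y]\subseteq\Omega$, and $T$ is constant on this segment.

Let $Z(y)$ be the finite set of tips of the cells containing $y\in\Omega$. Then $Ty\in Z(y)$, and $Z(y')\subseteq Z(y)$ for $y'$ close to $y$. We need two further properties.

(A) If $y$ is not an apex and lies in two cells with different tips, then these cells are twins or two of the $G_i$, and $y$ is interior to their union.

(B) If the apex $p$ was created with the wedge $(a,p,c)$, then $Z(p)$ lies in the closed angle $apc$.

To see these, note that every side $(a,p)$ lies in a cell with tip $a$, and that new cells meet the previous $X$ only in the front of the wedge being moved. A point of a current side $(a,p)$ is not interior to $X$. If it is not an apex, then by induction all earlier cells through it have tip $a$, as does any new one. This gives (A).

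No apex lies on a side, since whichever of the two is created later is created inside a pocket. So the cells through $p$ are those created with it and those produced by moving a wedge with apex $p$. Such wedges come from $(a,p,c)$ by splitting, and (B) follows.

Now define $g$ to be affine on each cell and zero at its tip, as follows. On $G_i$ put $g(y)=\langle z_i,y\rangle-1$. A splitting requires no new value. If the $m$th move advances to $p'=\alpha a+\beta p+\gamma c$, where $\alpha,\beta,\gamma>0$ and $\alpha+\beta+\gamma=1$, put
$$g(p')=\min\{\beta g(p),1/m\}.\tag{3.1}$$
The definitions agree along the fronts, so $g$ is continuous and positive on $\Omega$. Clearly $g(y)\to\infty$ as $|y|\to\infty$. For each $\delta>0$, (3.1) and local finiteness show that $g$ exceeds $\delta$ on only finitely many cells. Hence $g(y)\to0$ as $y$ approaches $K$.

*Step 4: Smoothing.* Say that a continuous function $h$ *rises* at $y\in\Omega$ if there are finitely many smooth functions $h_i$ such that $h$ equals one of them at each point close to $y$, and
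$$\langle\nabla h_i(y),y-z\rangle>0\qquad\text{for all $i$ and all } z\in Z(y).$$
Such an $h$ is Lipschitz near $y$, and its gradient is almost everywhere one of the $\nabla h_i$. Rising persists at nearby points and is preserved by maxima and minima. On a compact set it is also preserved by adding a smooth function with sufficiently small gradient.

The function $g$ rises at every $y$ that is not an apex. Indeed, the two-dimensional cells already cover $\Omega$, since their union is dense and closed in $\Omega$. Let $g_F$ be the affine function of such a cell $F\ni y$. For $z\in Z(y)$,
$$\langle\nabla g_F,y-z\rangle=g(y)-g_F(z),$$
so it suffices to show $g_F(z)\le0$. This is clear if $z$ is the tip of $F$. Otherwise use (A). If $F=G_i$, then $g_F(z)=-\frac32$. If $F=app'$ and $z=c$, then $g(p')=\beta g(p)+\gamma g_F(c)$, and (3.1) gives $g_F(c)\le0$. The other twin is symmetric.

At an apex $p$, (B) provides an affine function $\ell$ that rises at $p$ and has $\ell(p)=g(p)$. Take a small closed disc about $p$ in $\Omega$ on which $\ell$ rises. These discs may be chosen disjoint and locally finite in $\Omega$. Let $\chi\ge0$ be smooth, supported in the disc, and equal to $1$ near $p$. Replace $g$ there by
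$$\max\{g-\varepsilon\chi,\ \min\{\ell,\ g+\varepsilon\chi\}\}.$$
This equals $\ell$ near $p$, and equals $g$ where $\chi=0$. For small $\varepsilon>0$ we have $\varepsilon\chi\le g/2$, and $g\pm\varepsilon\chi$ rise on the disc except possibly at $p$. Doing this at every apex gives a function $\tilde g$ that rises everywhere on $\Omega$ and satisfies $|\tilde g-g|\le g/2$.

Cover $\Omega$ by open discs $U_k\subseteq\Omega$, $k\ge1$, with numbers $\delta_k>0$ such that $\langle\nabla\tilde g(y'),y-z\rangle\ge\delta_k$ for almost all $y'\in U_k$, all $y\in U_k$, and all $z\in Z(y)$. We may take the cover to carry a locally finite smooth partition of unity $\chi_k$ with compact supports in $U_k$. Put $\delta=\sum\delta_k\chi_k$.

Let $u_k$ be a mollification of $\tilde g$ so fine that, for $y\in\operatorname{supp}\chi_k$ and $z\in Z(y)$,
$$\langle\nabla u_k,y-z\rangle\ge\delta_k,\qquad|u_k-\tilde g|\le\tilde g/2,\qquad|u_k-\tilde g|\,|\nabla\chi_k|\,|y-z|\le2^{-k-1}\delta,$$
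all functions being evaluated at $y$. The smooth function $u=\sum\chi_ku_k$ has gradient $\sum\chi_k\nabla u_k+\sum(u_k-\tilde g)\nabla\chi_k$. Therefore $g/4\le u\le9g/4$ and
$$\langle\nabla u(y),y-Ty\rangle\ge\delta(y)/2>0\qquad(y\in\Omega).\tag{3.2}$$

*Step 5: Convexity along needles.* We use the classical device of composing with a rapidly increasing function (compare [5]). The map $u:\Omega\to(0,\infty)$ is proper and $\delta$ is continuous. By (3.2) there is therefore a smooth $\mu>0$ on $(0,\infty)$ such that
$$|\langle\nabla^2u(y)v,v\rangle|\le\mu(u(y))\,\langle\nabla u(y),v\rangle^2,\qquad v=y-Ty.\tag{3.3}$$
For $k\ge1$ let $\varphi_k$ vanish on $(0,1/k]$ and satisfy
$$\varphi_k'(t)=\psi(t-1/k)\exp\int_1^t\mu(\tau)\,d\tau.$$
Then $\varphi_k''\ge\mu\varphi_k'\ge0$.

Put $f_k=\varphi_k\circ u$ on $\Omega$ and $f_k=0$ on $K$. This function vanishes near $K$, so it is smooth on $R^2$. It is positive where $u>1/k$. By (3.3) it is convex on every segment $[Ty,y]$.

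Choose $\varepsilon_k>0$ so small that $f=\sum\varepsilon_kf_k$ converges locally uniformly with all its derivatives. Then $f$ is smooth and nonnegative, has zero set $K$, and is convex on every $[Ty,y]$. Proposition 3.1 gives (iii). ∎

**COROLLARY 3.1.** *The class of feasible sets in $R^n$ is invariant under all diffeomorphisms of $R^n$ if and only if $n\le2$. In that case it is invariant under all homeomorphisms.*

*Proof.* For $n=1$ the feasible sets are the points and compact intervals, by Corollary 2.1. For $n=2$ use Theorem 3.1. For $n\ge3$ use Theorem 2.1 and the fact that a Euclidean ball is feasible. ∎

*Remark 3.1.* The product kernel of [8, Proposition 2.1] inherits Condition C from its factors. By adding the defining functions, we see that every finite product of nonseparating plane continua and compact intervals is the zero set of a smooth nonnegative function that is invex with respect to a kernel satisfying Condition C. For $n\ge3$ we have no full description of the feasible sets, and we do not know whether imposing Condition C makes the class smaller.

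**EXAMPLE 3.2.** The invex sets of [8, Examples 2.1 and 2.2] are disconnected, so they are not feasible. The set of [8, Example 2.3], two triangles with one common vertex, is feasible. So are every plane arc, including one that spirals infinitely often, every pseudo-arc in the plane, and the Mandelbrot set. Each of these is the set of minimizers of a $C^\infty$ function on $R^2$ to which Theorem 1.1 applies.
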